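# When Is Another Label Worth Its Price?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that chooses among fixed classifiers can buy labels before it commits. Stopping is optimal exactly when a label costs at least the *critical price*, the largest expected accuracy gain per label over all adaptive policies. The PORTAL controller bounds this price through the value of perfect information. We determine how far that bound can be lowered. We use PORTAL's independent Dirichlet strata and allow unlimited queries in each stratum. We assume a positive lower bound on the Dirichlet parameters of each comparison, which its prior provides. For a fixed number of candidates, one static formula then bounds the critical price from both sides up to a constant factor, after an arbitrarily small relative change in the accuracy gaps. The constant does not depend on the number of strata, their weights or the labels already acquired. The main term is the cost of a sequence of screening tests, and a convex program approximates it. Two examples show that simpler rules fail even with two candidates. The critical price can be of the order of the cube of the value of perfect information. Looking ahead by any fixed number of query rounds can underestimate it by a polynomial factor.

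## 1 Introduction

Labels help a deployed system choose among prediction rules, but each label has a price. Zhang et al. (2026) study this choice for test-time interventions. Their controller, PORTAL, groups inputs into strata and keeps a Dirichlet posterior in each one. Their Theorem 1 bounds the gain from perfect information by a number $U$ and permits stopping when one label costs at least $U$. The rule is safe, but it never fires at the primary price in their stopping experiments. It charges for one label and credits that label with all the remaining information.

The true threshold is the value of an adaptive control problem. A policy can probe one stratum, abandon it, and return after seeing others. It can also give up early. A few cheap labels may show that a rival has no chance, so expensive labels are needed only on rare paths. Sharp results on such stopping boundaries mainly concern one unknown mean or Gaussian sources (Chernoff, 1961; Chick and Frazier, 2012; Liang et al., 2022). A comparison in PORTAL instead adds many bounded, skewed posteriors with different masses. Appendix E discusses earlier work.

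We give matching lower and upper bounds for this setting. A *plan* specifies how much each stratum must move toward a rival and the order in which these moves are checked. Its cost is an explicit sum. Under the assumptions in the abstract, the best plan or the best single stratum determines the critical price. The match is up to a constant factor in price and a factor $1\pm\varepsilon$ in the gap.

The lower bound limits every valid stopping rule. The upper bound shows that adaptive choice of strata adds nothing at this precision. Repeated chances to give up do matter: for every fixed number of query rounds, some posterior makes that restriction cost a polynomial factor.

## 2 Shared feedback and the price of a label

### 2.1 The stopping decision

There are $S$ strata with weights $w_s>0$ summing to one, and $K$ distinct candidates. Candidate $a$ predicts class $p_{sa}$ throughout stratum $s$. The class probabilities $\theta_s$ have independent Dirichlet posteriors with positive parameters and total masses $n_s$. Accuracy is $A_a=\sum_sw_s\theta_{s,p_{sa}}$, with posterior mean $\mu_a$. The leader $j$ maximizes this mean. Rival $a$ has gap $d_a=\mu_j-\mu_a$.

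A query in stratum $s$ returns an independent label from $\theta_s$. Any stratum can be queried any number of times. A *policy* queries adaptively, may randomize, and stops after $\tau\ge1$ labels with $\mathbb E\tau<\infty$. Write $\mu_a(\tau)$ for the final posterior means. The *critical price* is

$$c^*=\sup_{\text{policies}}\frac{\mathbb E\max_a\mu_a(\tau)-\mu_j}{\mathbb E\tau}.\tag{1}$$

Stopping now is optimal at price $c$ exactly when $c\ge c^*$. The bound of Zhang et al. is

$$c^*\le U=\min\Big\{1-\mu_j,\ \sum_{a\ne j}\tfrac12\Big(\sqrt{d_a^2+\operatorname{Var}(A_a-A_j)}-d_a\Big)\Big\}.\tag{2}$$

### 2.2 Each comparison is a sum of martingales

Fix a rival and consider the strata where it disagrees with the leader. Merge classes into three outcomes: $y=1$ if the rival is correct, $y=-1$ if the leader is correct, and $y=0$ otherwise. Outcome $0$ is absent when there are two classes. Let $\alpha_{sy}$, $\theta_{sy}$ and $\pi_{sy}=\alpha_{sy}/n_s$ be the merged parameters, probabilities and means. Center the outcomes as $z_{sy}=y-(\pi_{s,1}-\pi_{s,-1})$, and put

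$$v_s=\sum_y\pi_{sy}z_{sy}^2,\qquad m_s=n_s+1,\qquad h_s=\frac{w_s}{m_s},\qquad B_s=h_s^2v_s .$$

The unknown contribution of stratum $s$ is $Y_s=w_s\sum_y\theta_{sy}z_{sy}$, so $A_a-A_j=\sum_sY_s-d_a$. It has mean zero and variance $\sigma_s^2=m_sB_s$. One label removes variance $B_s$ on average.

Suppose that $N_s(t)$ of the first $t$ labels come from stratum $s$, with centered outcomes $Z_{s1},Z_{s2},\dots$. The posterior mean of $Y_s$ is then

$$X_s(t)=\frac{w_s}{n_s+N_s(t)}\sum_{i\le N_s(t)}Z_{si}.$$

For any $d\ge0$, define

$$c_a^*(d)=\sup_{\text{policies}}\frac{\mathbb E\big(\sum_sX_s(\tau)-d\big)_+}{\mathbb E\tau}.$$

The numerator of (1) equals $\mathbb E\max_a(\mu_a(\tau)-\mu_j(\tau))_+$. Therefore

$$\max_{a\ne j}c_a^*(d_a)\le c^*\le\sum_{a\ne j}c_a^*(d_a).\tag{3}$$

A first improvement replaces the full variance in (2) by the variance removed by one label. PORTAL already computes this quantity as a query score.

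**Proposition 1 (Moment bound per label).** *For all positive Dirichlet parameters,*
$$c_a^*(d)\le\tfrac12\Big(\sqrt{d^2+2\max\nolimits_sB_s}-d\Big).$$

The proof is in Appendix A. This bound ignores that a stratum runs out of information. The next section accounts for that limit.

## 3 The evidence needed to overturn a leader

From here on we make one assumption.

**Assumption A.** For some $\alpha_0\in(0,1]$, every outcome present in a comparison has $\alpha_{sy}\ge\alpha_0$.

PORTAL's prior satisfies it with $\alpha_0=\min\{1/12,\,3/(4K)\}$, for any number of classes. Acquiring labels preserves it.

### 3.1 Plans and their costs

Define the cumulant function and Cramér rate of a stratum by

$$\Lambda_s(\lambda)=\log\mathbb Ee^{\lambda Y_s},\qquad I_s(x)=\sup_{\lambda\ge0}\{\lambda x-\Lambda_s(\lambda)\}.$$

A *plan* $x$ is a nonempty ordered list of distinct strata with shifts $x_s\ge0$. Its total shift is $|x|=\sum_sx_s$. Let $J_s$ be the sum of $I_{s'}(x_{s'})$ over $s'=s$ and all later strata in the list. The plan's cost is

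$$\mathcal N(x)=\sum_sm_se^{J_s}.\tag{4}$$

To interpret (4), imagine a test of stratum $s$ that uses $m_s$ labels and passes with probability $e^{-I_s(x_s)}$. Run the tests in order and stop at the first failure. Then $\mathcal N(x)$ is the expected label count divided by the probability that every test passes.

A very uncertain stratum can close the gap with fewer than $m_s$ labels. Put $u_s=\mathbb E(Y_s)_+$ and call $s$ *wide* if $u_s\ge2d$. The formula covers both possibilities:

$$\widehat c_a(d)=\max\left\{\ \max_{s:\,u_s\ge2d}\frac{B_s}{d+h_s},\quad\sup_{x:\,|x|\ge d}\frac{|x|}{\mathcal N(x)}\ \right\}.\tag{5}$$

An empty maximum or supremum is zero. Both terms are nonincreasing in $d$.

### 3.2 Matching bounds on the critical price

**Theorem 1 (Critical price).** *Suppose Assumption A holds and queries are unlimited. For each $\varepsilon\in(0,1)$ there is a constant $\kappa=\kappa(\varepsilon,\alpha_0)$ such that, for every rival and every $d\ge0$,*

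$$\kappa^{-1}\,\widehat c_a\big((1+\varepsilon)d\big)\le c_a^*(d)\le\kappa\,\widehat c_a\big((1-\varepsilon)d\big).\tag{6}$$

*The lower bound is attained by querying fixed groups of strata in a fixed order, with a decision to stop after each group. By (3),*

$$\kappa^{-1}\max_{a\ne j}\widehat c_a\big((1+\varepsilon)d_a\big)\le c^*\le\kappa\sum_{a\ne j}\widehat c_a\big((1-\varepsilon)d_a\big).$$

The right side is a valid replacement for $U$. It remains valid under label budgets, which only remove policies. With unlimited queries, no valid replacement can lie below the left side. The constant is uniform even when overturning the leader has exponentially small probability.

Appendix B proves the lower bound through a reverse Chernoff inequality for Dirichlet sums. Appendix C proves the upper bound by extracting a plan from an arbitrary policy. The difficulty is that a few surprising labels can make a stratum more uncertain than before. We use a clock that charges for these surprises. We then condition on the policy's success and order the strata by when they first receive substantial clock time.

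### 3.3 A convex program approximates the best plan

Fix $L\ge1$ and levels $k=0,\dots,\lfloor\log L\rfloor$. Let $\Psi(L)$ be the supremum of $\sum_{s,k}\chi_{sk}$ over $f_{sk},\chi_{sk}\ge0$ satisfying

$$\sum_kf_{sk}\le1,\qquad\sum_sf_{sk}m_s\le Le^{-k},\qquad\sum_{l\le k}\sum_sf_{sl}\,I_s(\chi_{sl}/f_{sl})\le k+1.\tag{7}$$

Set $f_{sk}=0$ when $m_s>Le^{-k}$, and $\chi_{sk}=0$ when $f_{sk}=0$. The last constraint uses the perspective of a convex function. Thus (7) is a convex program with $O(S(1+\log L))$ variables.

**Proposition 2 (Convex relaxation).** *Every plan of cost at most $L$ has $|x|\le\Psi(L)$. If $\Psi(L)>0$, then for each $\varepsilon\in(0,1)$ some plan has $|x|\ge(1-\varepsilon)\Psi(L)$ and cost $O_\varepsilon(L)$.*

Appendix D gives the rounding argument.

## 4 Examples

### 4.1 Perfect information overstates the price

Take two candidates that disagree on $S$ equally weighted strata, with PORTAL's prior. Suppose $\lceil\sqrt S\rceil$ strata have each received one label favoring the leader. Then $d=\lceil\sqrt S\rceil/(2S)$, $\sigma_s\asymp S^{-1}$ and $B_s\asymp S^{-2}$.

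By the central limit theorem, the exact value of perfect information has order $S^{-1/2}$. So does $U$. Proposition 1 gives $c^*=O(S^{-3/2})$. For large $S$, the plan with every $x_s=2d/S$ has $\sum_sI_s(x_s)=O(1)$ by Lemma 2 below, so its cost is $O(S)$. Theorem 1 yields

$$c^*\asymp S^{-3/2}\asymp U^3 .$$

Computing the value of perfect information exactly would leave this loss in place.

### 4.2 Bounded look-ahead understates it

An *$r$-round policy* selects each of at most $r$ sets of queries before seeing any label in that set. Later rounds may depend on earlier ones. Let $c_{a,r}^*(d)$ be the supremum defining $c_a^*(d)$, restricted to these policies. One round covers PORTAL's one-label value and every comparison with a fixed future sample.

**Theorem 2 (The cost of few rounds).** *Fix $r\ge1$ and allow unlimited queries.*

*(i) Under Assumption A, for each $\varepsilon\in(0,1)$ there is $\kappa=\kappa(\varepsilon,\alpha_0,r)$ such that*
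$$c_{a,r}^*(d)\ge\kappa^{-1}c_a^*\big((1+\varepsilon)d\big)^{1+1/r}.$$

*(ii) There is $\varepsilon=\varepsilon(r)>0$ with the following property. For arbitrarily small $\gamma>0$, some two-candidate posterior satisfying Assumption A with $\alpha_0=1$ has*
$$c^*\ge c_a^*\big((1+\varepsilon)d_a\big)\ge\gamma,\qquad c_{a,r}^*(d_a)\le\gamma^{1+1/(3r)}.$$

The worst-case exponent is therefore $1+\Theta(1/r)$. In the example, the rival needs favorable evidence from strata of geometrically increasing mass. A policy with few rounds must pay for an expensive stratum before checking the cheaper ones. Appendix D gives the construction.

## 5 Conclusion

Under Assumption A and unlimited queries, the price at which labeling should stop is governed by one wide stratum or by a fixed sequence of screening tests. Theorem 1 shows how far the perfect-information rule can be improved, up to constants and a small change in the gaps. The result concerns one batch under the stated posterior. It loses a factor of at most $K-1$ between pairwise and joint prices. Its constants are not numerical, so Proposition 1 is the bound that can be used without further calculation.

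## Appendix A. Notation and basic estimates

Fix one rival. A subscript $\mathcal S$ denotes a sum over a set of strata, and $\sigma_{\mathcal S}^2=\sum_{s\in\mathcal S}\sigma_s^2$. We drop $s$ when discussing one stratum and write $N_s=N_s(\tau)$. Unless stated otherwise, $\lesssim$ hides factors depending only on $\alpha_0$ and $\varepsilon$.

Let $\mathcal F_t$ contain the policy's random seed and its first $t$ labels. At every stopping time, the strata are conditionally independent with updated Dirichlet parameters.

We use three standard facts.

* The entropy inequality states that
$$\mathbb E_qf\le\operatorname{KL}(q\Vert\nu)+\log\mathbb E_\nu e^f.\tag{8}$$
* The rate $I_s$ is convex, nondecreasing and zero on $(-\infty,0]$. Hence $I_s(\beta x)\le\beta I_s(x)$ for $\beta\in[0,1]$.
* Suppose a centered variable has $\|\xi\|_4\lesssim\|\xi\|_2$. Then $\mathbb E\xi_+\gtrsim\|\xi\|_2$, and $\xi$ exceeds a positive constant multiple of $\|\xi\|_2$ with probability $\gtrsim1$. This *fourth-moment bound* follows from the Hölder and Paley–Zygmund inequalities.

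### A.1 Movement per label

Let $q_{si}$ be the posterior mean of $Z_{si}^2$ just before that label is drawn. Define

$$W_s(t)=w_s^2\sum_{i\le N_s(t)}\frac{Z_{si}^2+q_{si}}{(n_s+i)^2}.$$

**Lemma 1.** *For every policy and all positive Dirichlet parameters:*

*(a) $\mathbb E|X_s(\tau)|\le2(B_s/h_s)\,\mathbb EN_s$.*

*(b) $\mathbb EW_s(\tau)\le4B_s\,\mathbb EN_s$ and $\mathbb EX_{\mathcal S}(\tau)^2\le2\sum_{s\in\mathcal S}B_s\,\mathbb EN_s$.*

*(c) Each label satisfies $(\Delta X_s)^2\le2\Delta W_s$. For every $\lambda$, the process $\exp(\lambda X_{\mathcal S}-\tfrac32\lambda^2W_{\mathcal S})$ is a supermartingale.*

*Proof.* Let $f\ge0$ have current predictive mean $\bar f$. Its updated mean $(n\bar f+\sum_{i\le N}f(Z_i))/(n+N)$ is a bounded martingale. Optional stopping gives

$$\mathbb E\frac{\sum_{i\le N}f(Z_i)}{n+N}=\bar f\,\mathbb E\frac N{n+N}\le\frac{\bar f\,\mathbb EN}m.\tag{9}$$

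Outcomes are integers, so an independent copy $Z_1'$ gives $\mathbb E|Z_1|\le\mathbb E|Z_1-Z_1'|\le\mathbb E(Z_1-Z_1')^2=2v$. Taking $f(z)=|z|$ proves (a).

Put $b_i=\mathbb E\sum_{l\le\min(i,N)}Z_l^2$. Apply (9) with $f(z)=z^2$, stopping no later than the stratum's $i$th label. This gives $b_i\le(n+i)v\,\mathbb EN/m$. Summation by parts yields

$$\mathbb E\sum_{i\le N}\frac{Z_i^2}{(n+i)^2}
=\sum_{i\ge1}b_i\Big[\frac1{(n+i)^2}-\frac1{(n+i+1)^2}\Big]
\le\frac{v\,\mathbb EN}m\Big[\frac1m+\sum_{i\ge2}\frac1{(n+i)^2}\Big]\le\frac{2v\,\mathbb EN}{m^2}.$$

The sum with $q_i$ in place of $Z_i^2$ has the same expectation. The $i$th increment is $\Delta X=w(Z_i-\mathbb E[Z_i\mid\text{past}])/(n+i)$. Its conditional variance is at most $w^2q_i/(n+i)^2$, which proves (b).

The same formula gives $(\Delta X)^2\le2\Delta W$ and $\mathbb E[(\Delta X)^2\mid\text{past}]\le\Delta W$. For (c), apply $e^{x-x^2/2}\le1+x+x^2/2$ with $x=\lambda\Delta X$. ∎

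*Proof of Proposition 1.* Let $X=\sum_sX_s(\tau)$ and $B=\max_sB_s$. Then

$$\mathbb E(X-d)_+=\tfrac12(\mathbb E|X-d|-d)\le\tfrac12\big(\sqrt{d^2+2B\,\mathbb E\tau}-d\big).$$

The right side is concave in $\mathbb E\tau$ and vanishes at zero. Its ratio to $\mathbb E\tau\ge1$ is largest at one. ∎

### A.2 Moments and levels

**Lemma 2.** *Under Assumption A, $h_s\lesssim\sigma_s$, $\mathbb E(Y_{\mathcal S})_+\asymp\sigma_{\mathcal S}$ and $\|Y_{\mathcal S}\|_p\lesssim\sigma_{\mathcal S}$. The constants depend only on $\alpha_0$ and $p$. Also $I_s(x)\le(x/u_s)^2$ for $0\le x\le u_s$.*

*Proof.* Since $z_1-z_{-1}=2$, we have $nv\ge2\alpha_0$. Thus $\sigma^2=h^2mv\ge2\alpha_0h^2$.

Represent $\theta$ by normalizing independent gamma variables $G_y$ with shapes $\alpha_y$. The variable $\bar G=\sum_yG_y/n$ has mean one and is independent of $\theta$. With $t_y=\lambda wz_y/n$,

$$\lambda\bar GY=\sum_yt_y(G_y-\alpha_y),\qquad\sum_y\alpha_yt_y^2=\lambda^2\sigma^2m/n\lesssim\lambda^2\sigma^2.\tag{10}$$

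When every $t_y<1$, Jensen's inequality gives

$$\Lambda(\lambda)\le\sum_y\alpha_y[-\log(1-t_y)-t_y].\tag{11}$$

Hence $\Lambda(\lambda)\lesssim\lambda^2\sigma^2$ when $|\lambda|\sigma$ is below a constant. Summing over strata gives a uniform exponential moment for $Y_{\mathcal S}/\sigma_{\mathcal S}$. The moment claims follow, using the fourth-moment bound.

Finally, consider the density $1+t(\mathbf 1\{Y>0\}-\mathbb P(Y>0))$, with $t=x/u$. It gives $Y$ mean $x$, and its divergence is at most its chi-square divergence, hence at most $t^2$. Apply (8). ∎

**Lemma 3 (From levels to a plan).** *Give some strata integer levels $k(s)\ge0$ and shifts $x_s\ge0$. Suppose that, for some $b\ge1$ and every $k$,*

$$\sum_{k(s)=k}m_s\le b(k+2)^bLe^{-k},\qquad\sum_{k(s)\le k}I_s(x_s)\le k+b\log(k+2).$$

*Then the plan $(1-\varepsilon)x$, ordered by decreasing level, has cost $O_{b,\varepsilon}(L)$.*

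*Proof.* A stratum at level $k$ has $J_s\le(1-\varepsilon)k+b\log(k+2)$. The cost is at most $bL\sum_k(k+2)^{2b}e^{-\varepsilon k}$. ∎

## Appendix B. The lower bound

### B.1 One wide stratum

Draw a fixed number $M$ of labels from one stratum. The resulting mean $X$ satisfies

$$\mathbb E[X\mid\theta]=\frac M{M+n}Y,\qquad\mathbb EX^2=\frac M{M+n}\sigma^2.\tag{12}$$

Suppose $1/v\le M\le m$. Then $\mathbb EX^2\ge BM/2$. Put $q(\theta)=\sum_y\theta_yz_y^2$. Dirichlet moments give $\mathbb Eq=v$ and $\mathbb Eq^2\le(1+1/\alpha_0)v^2$. Given $\theta$, the centered sum of the labels has fourth moment at most $3M^2q^2+4Mq$. Therefore

$$\mathbb EX^4\lesssim h^4M^2v^2+(M/m)^4\sigma^4\lesssim(BM)^2.$$

It follows that $\mathbb EX_+\ge\beta\sqrt{BM}$ for some $\beta=\beta(\alpha_0)\in(0,1]$.

Now let the stratum be wide. Put $\delta=d+h$ and $M=\lceil4\delta^2/(\beta^2B)\rceil$. Note that $\delta^2/B\ge1/v\ge1$.

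If $M\le m$, the gain is at least $2\delta-d\ge\delta$. The gain per label is $\gtrsim B/\delta$.

If $M>m$, then $\delta\gtrsim\sigma$. Draw $\lceil3n\rceil$ labels instead. By (12) and Jensen's inequality, the gain is at least $\tfrac34u-d\ge u/4$. The gain per label is $\gtrsim\sigma/m=B/\sigma\gtrsim B/\delta$.

One round therefore attains the first term of (5) up to a constant.

### B.2 A reverse Chernoff inequality

Dirichlet laws with parameters below one need not be log-concave. The next lemma controls their tilts directly.

**Lemma 4 (Moderate tilts).** *Suppose $\lambda\ge0$ and $\Lambda(\lambda)\le M$. Under each tilted density $e^{\lambda'Y-\Lambda(\lambda')}$ with $0\le\lambda'\le\lambda$, the variable $Y$ has variance $\asymp\sigma^2$ and fourth moment $\lesssim\sigma^4$. The constants depend only on $\alpha_0$ and $M$.*

*Proof.* The fourth-moment bound and $\Lambda(\lambda)\le M$ give $\lambda\sigma\lesssim1$. Choose $\zeta\in(0,1/8)$ with $(2e\zeta)^{-\alpha_0}>e^M$. We first show that $\Lambda((1+\zeta)\lambda)\lesssim1$.

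There is $n_0=n_0(\alpha_0,M)$ such that $n\ge n_0$ implies $t_1\le1-2\zeta$ in (10). Otherwise take counterexamples with $n\to\infty$, and decrease $\lambda$ until $t_1=1-2\zeta$. By (10), $\alpha_1$ is bounded, and the remaining summands are bounded in $L^2$. Along a subsequence, $\alpha_1\to\alpha\ge\alpha_0$ and the remainder converges in law to an independent centered variable. Also $\bar G\to1$ in probability. Fatou's lemma and Jensen's inequality give

$$e^M\ge(2\zeta)^{-\alpha}e^{-\alpha(1-2\zeta)}\ge(2e\zeta)^{-\alpha_0},$$

a contradiction.

For $n\ge n_0$, every $t_y$ at tilt $(1+\zeta)\lambda$ is thus at most $1-\zeta$. Equation (11) and $-\log(1-t)-t\le t^2/\zeta$ give the claim. For $n<n_0$, it follows from $|Y|\le2hm\lesssim\sigma$.

Each tilted density now has bounded $L^{1+\zeta}$ norm. Hölder's inequality and Lemma 2 give the upper moment bounds.

For suitable constants $\beta,\beta'>0$, the events $\{Y\ge\beta\sigma\}$ and $\{-\beta'\sigma\le Y\le0\}$ both have probability $\gtrsim1$. The tilted density is $\gtrsim1$ on both events. This gives the lower variance bound. ∎

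**Lemma 5 (Reverse Chernoff inequality).** *Let $x_s\ge0$ for $s\in\mathcal S$, with $J=\sum_sI_s(x_s)<\infty$. For each $\varepsilon\in(0,1)$,*
$$\mathbb P\big(Y_{\mathcal S}\ge(1-\varepsilon)|x|\big)\gtrsim e^{-J}.$$

*Proof.* It suffices to prove this with $1-3\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/4$. A finite rate implies that $x_s$ is the mean of a tilt of $Y_s$, since $Y_s$ is bounded and has no atoms.

*Strata with large rates.* For one stratum put $g_y=G_y/\alpha_y$. Define

$$\Phi(g)=\sum_y\alpha_y(g_y-1-\log g_y),\qquad\varphi(\alpha)=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\asymp\min\{\alpha,\sqrt\alpha\}.$$

The density of $g$ is $e^{-\Phi(g)}\prod_y\varphi(\alpha_y)/g_y$. The function $\Phi$ is convex, and $\Phi(g)=\Phi(\theta/\pi)+n(\bar G-1-\log\bar G)$. Consequently,

$$\mathbb Ee^{(1-\varepsilon)\Phi(\theta/\pi)}\le\mathbb Ee^{(1-\varepsilon)\Phi(g)}=\prod_y\frac{\varphi(\alpha_y)}{\varphi(\varepsilon\alpha_y)}\lesssim1.$$

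Let $g^1$ be the mean of $\theta/\pi$ under the tilt that gives $Y$ mean $x$. This tilt has divergence $I(x)$. By (8) and convexity, $(1-\varepsilon)\Phi(g^1)\le I(x)+O(1)$. Moreover, $\sum_y\pi_yg_y^1=1$ and $w\sum_y\pi_yg_y^1z_y=x$.

Consider the box of points $g=(1-2\varepsilon)g^1+2\varepsilon g^0$, where

$$|g_y^0-1|\le\tfrac12\min\{1,\alpha_y^{-1/2}\},\qquad(g_y^0-1)z_y\ge0.$$

Here $\Phi(g^0)\le1$. Throughout the box,

$$Y=\frac{w\sum_y\pi_yg_yz_y}{\sum_y\pi_yg_y}\ge\frac{1-2\varepsilon}{1+\varepsilon}x\ge(1-3\varepsilon)x,\qquad\Phi(g)\le(1-\varepsilon)I(x)+O(1).$$

Also $g_y\le2+2\Phi(g)/\alpha_0$. The volume of the box times $\prod_y\varphi(\alpha_y)$ is $\gtrsim1$. Hence

$$\mathbb P\big(Y\ge(1-3\varepsilon)x\big)\gtrsim(1+I(x))^{-3}e^{-(1-\varepsilon)I(x)}.$$

There is therefore $M=M(\varepsilon,\alpha_0)$ such that this probability is at least $e^{-I(x)}$ whenever $I(x)\ge M$. No constant is lost in these strata.

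*The remaining strata.* Let $\mathcal S'$ contain the strata with $I_s(x_s)<M$, and suppose it is nonempty. Tilt each one to mean $x_s'=(1-\varepsilon)x_s$, using parameter $\lambda_s$. Convexity gives $\varepsilon\lambda_sx_s\le I_s(x_s)$. Thus $\Lambda_s(\lambda_s)\le\lambda_sx_s'\le M/\varepsilon$, and Lemma 4 applies. In particular,

$$I_s(x_s')=\int_0^{\lambda_s}\lambda\Lambda_s''(\lambda)\,d\lambda\gtrsim\lambda_s^2\sigma_s^2.$$

Under the product tilt, $Y_{\mathcal S'}$ exceeds its mean with probability $\gtrsim1$, by the fourth-moment bound. The log likelihood ratio has mean $J'=\sum_{\mathcal S'}I_s(x_s')$ and variance $\lesssim J'$. Chebyshev's inequality and a change of measure give

$$\mathbb P\Big(Y_{\mathcal S'}\ge\sum_{\mathcal S'}x_s'\Big)\gtrsim e^{-J'-O(\sqrt{J'})}\gtrsim\exp\Big(-\sum_{\mathcal S'}I_s(x_s)\Big).$$

The last step uses $J'\le(1-\varepsilon)\sum_{\mathcal S'}I_s(x_s)$. Independence completes the proof. ∎

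**Lemma 6 (Testing with labels).** *In the setting of Lemma 5, a fixed design with $O_\varepsilon(m_s)$ labels in each stratum satisfies*
$$\mathbb P\big(X_{\mathcal S}\ge(1-\varepsilon)|x|\big)\gtrsim e^{-J}.$$

*Proof.* It suffices to use the threshold $t=(1-4\varepsilon)|x|$, with $\varepsilon<1/4$. Draw $\lceil n_s/\varepsilon\rceil$ labels in stratum $s$. By (12), $\mathbb E[X_s\mid\theta]=\beta_sY_s$ with $\beta_s\ge1-\varepsilon$. Shrinking an independent centered summand cannot increase a convex expectation. Jensen's inequality therefore gives

$$\mathbb E(X_{\mathcal S}-t)_+\ge\mathbb E\big((1-\varepsilon)Y_{\mathcal S}-t\big)_+,\qquad\|X_{\mathcal S}\|_p\le\|Y_{\mathcal S}\|_p.$$

Put $q=\mathbb P(X_{\mathcal S}>t)$. If $|x|$ is at most a sufficiently small constant times $\sigma_{\mathcal S}$, the first expectation is $\gtrsim\sigma_{\mathcal S}$. Cauchy–Schwarz then gives $q\gtrsim1$.

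Otherwise $\sigma_{\mathcal S}\lesssim|x|$. Apply Lemma 5 to $(1-\varepsilon)x$ and use $(1-\varepsilon)^3-(1-4\varepsilon)\ge\varepsilon$. Hölder's inequality gives

$$|x|\,e^{-(1-\varepsilon)J}\lesssim\mathbb E(X_{\mathcal S}-t)_+\le\|X_{\mathcal S}\|_{1/\varepsilon}\,q^{1-\varepsilon}\lesssim|x|\,q^{1-\varepsilon}.\qquad∎$$

### B.3 From a plan to a policy

Take a plan of finite cost with $|x|\ge(1+\varepsilon)d$, and put $\eta=\varepsilon/8$. Group its strata as

$$\mathcal S_k=\{s:(1+\eta)^k\le1+J_s<(1+\eta)^{k+1}\}.$$

Test the nonempty groups in decreasing order of $k$, stopping at the first failure. Group $k$ passes if $X_{\mathcal S_k}\ge(1-\eta)^2\sum_{s\in\mathcal S_k}x_s$. Apply Lemma 6 to the shifts $(1-\eta)x_s$. For a constant $\kappa_1\ge1$, the pass probability satisfies

$$q_k\ge\kappa_1^{-1}\exp\Big(-(1-\eta)\sum_{s\in\mathcal S_k}I_s(x_s)\Big).$$

Set $q_k=1$ for empty groups. The groups are independent, so

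$$\frac{\mathbb E\tau}{\mathbb P(\text{all pass})}\lesssim\sum_k\sum_{s\in\mathcal S_k}\frac{m_s}{\prod_{l\le k}q_l}.\tag{13}$$

For $s\in\mathcal S_k$, the total rate in groups $l\le k$ is at most $(1+\eta)(1+J_s)$. Also $k\le\log(1+J_s)/\log(1+\eta)$. Therefore

$$\prod_{l\le k}q_l^{-1}\le\kappa_1^{k+1}e^{(1-\eta^2)(1+J_s)}\lesssim e^{J_s}.$$

Thus (13) is $\lesssim\mathcal N(x)$. When all groups pass, the gain is at least $(1-2\eta)|x|-d\ge\varepsilon|x|/4$. The gain per label is $\gtrsim|x|/\mathcal N(x)$. Together with B.1, this proves the lower bound in (6). ∎

## Appendix C. The upper bound

Fix any policy and $\varepsilon\le1/2$. We prove the bound with $(1-\varepsilon)^3d$ in place of $(1-\varepsilon)d$, which suffices. In this appendix, $\lesssim$ and unsubscripted $O(\cdot)$ hide factors depending only on $\alpha_0$.

### C.1 Removing wide strata

Let $c_0$ be the first term of (5). Split the wide strata into $\mathcal S_1$, where $h_s\ge d$, and $\mathcal S_2$, where $h_s<d$. Lemma 1 gives

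$$\mathbb E|X_{\mathcal S_1}(\tau)|\le4c_0\mathbb E\tau,\qquad\mathbb EX_{\mathcal S_2}(\tau)^2\le4dc_0\mathbb E\tau.$$

This settles $d=0$. For $d>0$, let $H$ contain the strata that are not wide. Since $(x-\varepsilon d)_+\le x^2/(4\varepsilon d)$, the policy's gain is at most

$$(4+1/\varepsilon)c_0\mathbb E\tau+\mathbb E\big(X_H(\tau)-(1-\varepsilon)d\big)_+.$$

Let $\mathcal E=\{X_H(\tau)>(1-\varepsilon)d\}$. We may assume it has positive probability. Define

$$Q=\mathbb P(\,\cdot\mid\mathcal E),\qquad\bar x=\mathbb E_QX_H(\tau)=\mathbb E_QY_H,\qquad L=\frac{\mathbb E\tau}{\mathbb P(\mathcal E)}.$$

Then $\bar x>(1-\varepsilon)d$, and the remaining gain per label is at most $\bar x/L$. It suffices to find a plan with

$$|x|\ge(1-\varepsilon)^2\bar x,\qquad\mathcal N(x)=O_{\varepsilon,\alpha_0}(L).\tag{14}$$

### C.2 Bounding the affordable variance

Let $\eta_k=\eta(k+1)^{-8}$, where $\eta=\eta(\varepsilon,\alpha_0)\in(0,1)$ is chosen in C.6. Put $L'=4L\sup_{k\ge0}e^{-k}/\eta_k$, and define

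$$V=\max\Big\{\sum_{s\in H}f_s\sigma_s^2:\ 0\le f_s\le1,\ \sum_{s\in H}f_sm_s\le L'\Big\}.$$

Some maximizer has at most one fractional coordinate. Let $\mathcal S$ contain its coordinates equal to one.

Suppose $\sum_{\mathcal S}u_s^2\ge\bar x^2$. Take $x_s=\bar xu_s^2/\sum_{s'\in\mathcal S}u_{s'}^2$ on $\mathcal S$. Then $x_s\le u_s$, and Lemma 2 gives $\sum_sI_s(x_s)\le1$. This plan has shift $\bar x$ and cost at most $eL'$, so (14) holds.

Otherwise $\sigma_{\mathcal S}\lesssim\bar x$. Every stratum in $H$ also has $\sigma_s\lesssim u_s<2d\le4\bar x$. We may therefore assume

$$V\lesssim\bar x^2,\tag{15}$$

with a constant independent of $\eta$.

### C.3 A clock and a level for each stratum

Define the clock $T(t)=\sum_{s\in H}W_s(t)/B_s$. Lemma 1 gives $\mathbb ET(\tau)\le4\mathbb E\tau$.

For $k\ge1$, let $\tau_k^-$ be the last $t\le\tau$ with $T(t)\le Le^{-k}$. Put $\tau_k=\min\{\tau_k^-+1,\tau\}$. Then $\tau_k$ is a stopping time and $\tau_k^-$ is $\mathcal F_{\tau_k}$-measurable. Set $\tau_0^-=\tau$. Larger levels correspond to earlier times. The first label from $H$ adds at least one to the clock, so $X_s(\tau_k^-)=W_s(\tau_k^-)=0$ for $s\in H$ and $k>\log L$.

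For $k\ge1$, let $\ell_k=-\log\mathbb P(\mathcal E\mid\mathcal F_{\tau_k})$. If the clock never exceeds $Le^{-k}$, this conditional probability is $\mathbf 1_{\mathcal E}$. Markov's inequality gives

$$\mathbb E_Qe^{\ell_k}=\frac{\mathbb P\big(\mathbb P(\mathcal E\mid\mathcal F_{\tau_k})>0\big)}{\mathbb P(\mathcal E)}\le1+\frac{\mathbb P(T(\tau)>Le^{-k})}{\mathbb P(\mathcal E)}\le5e^k.$$

In particular,

$$\mathbb E_Q\ell_k\le k+\log5,\qquad\mathbb E_Q(1+\ell_k)^2\lesssim(k+1)^2.\tag{16}$$

Put $t_{sk}=\mathbb E_QW_s(\tau_k^-)/B_s$. For every $k\ge0$, we have $\sum_{s\in H}t_{sk}\le4Le^{-k}$. Let $k(s)$ be the largest $k\ge0$ with $t_{sk}>\eta_km_s$. Set $k(s)=-1$ if none exists. These levels are deterministic, and

$$\sum_{k(s)=k}m_s\le4Le^{-k}/\eta_k\qquad(k\ge0).\tag{17}$$

Let $H_k=\{s\in H:k(s)<k\}$. The vector $f_s=t_{sk}/(\eta_km_s)$ on $H_k$ is feasible in the definition of $V$. Hence (15) gives

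$$\mathbb E_QW_{H_k}(\tau_k^-)\le\eta_kV\lesssim\eta_k\bar x^2.\tag{18}$$

### C.4 Early labels barely move the remaining strata

**Lemma 7.** *For $k\ge0$ and every fixed $\mathcal S\subseteq H_k$,*
$$\mathbb E_QX_{\mathcal S}(\tau_k^-)\lesssim\sqrt\eta\,(k+1)^{-2}\bar x.$$

*Proof.* Fix $l\ge k$, so that $\mathcal S\subseteq H_l$, and fix $\lambda>0$. Restart the supermartingale of Lemma 1(c) at value one at time $\tau_{l+1}$. Let $\Xi\ge0$ be the logarithm of its supremum. Ville's inequality gives $\mathbb P(\Xi>u\mid\mathcal F_{\tau_{l+1}})\le e^{-u}$. Conditioning also on $\mathcal E$ and integrating yields

$$\mathbb E_Q\Xi\le1+\mathbb E_Q\ell_{l+1}\lesssim l+1.$$

Either $\tau_l^-=\tau_{l+1}^-$, or $\tau_{l+1}=\tau_{l+1}^-+1\le\tau_l^-$. In the second case, bound the increment at $\tau_{l+1}$ directly by Lemma 1(c). In both cases,

$$X_{\mathcal S}(\tau_l^-)-X_{\mathcal S}(\tau_{l+1}^-)\le\sqrt{2W_{\mathcal S}(\tau_l^-)}+\tfrac32\lambda W_{\mathcal S}(\tau_l^-)+\Xi/\lambda.$$

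Take $Q$-expectations, use (18), and optimize $\lambda$. The result is $\lesssim\sqrt{(l+1)\eta_l}\,\bar x$. Sum over $l\ge k$. ∎

### C.5 The remaining shifts have a bounded rate

**Lemma 8.** *For each $k\ge1$ there are real numbers $x_s^{(k)}$, $s\in H_k$, such that*

$$\sum_{s\in H_k}I_s(x_s^{(k)})\le k+\log(k+1)+O(1),\qquad\sum_{s\in H_k}\big(\mathbb E_QY_s-x_s^{(k)}\big)_+\lesssim\sqrt\eta\,(k+1)^{-2}\bar x.$$

*Proof.* Condition on $\mathcal F_{\tau_k}$. Let $\nu$ be the posterior of the merged probabilities $\theta$, and let $q$ be their law given also $\mathcal E$. Then $dq/d\nu\le e^{\ell_k}$. Let $\nu^-$ be the product Dirichlet law computed from the labels up to $\tau_k^-$.

*Removing the last label.* The ratio $\rho=d\nu/d\nu^-$ is either one or $\theta_{sy}/\mathbb E_{\nu^-}\theta_{sy}$ for the last observed pair $(s,y)$. In the second case, let $\alpha\ge\alpha_0$ be that outcome's parameter under $\nu^-$. The gamma representation and Jensen's inequality give

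$$\mathbb E_{\nu^-}e^{\alpha_0\rho/2}\le\big(1-\alpha_0/(2\alpha)\big)^{-\alpha}\le2.$$

The bound $2$ also holds when $\rho=1$. Put $D=\operatorname{KL}(q\Vert\nu^-)$, which is finite. By Jensen's inequality and (8),

$$D\le\ell_k+\log\mathbb E_q\rho\le\ell_k+\log\frac{2(D+1)}{\alpha_0}.$$

Thus $D\le\ell_k+\log(1+\ell_k)+O(1)$. Equation (16) gives

$$\mathbb E_QD\le k+\log(k+1)+O(1),\qquad\mathbb E_Q(1+D)^2\lesssim(k+1)^2.\tag{19}$$

*Recovering the initial law.* Write $M_s=N_s(\tau_k^-)$. By additivity of gamma variables, we can realize $\nu^-$ so that

$$Y_s=\omega_{s0}Y_s'+w_s\sum_{i\le M_s}\omega_{si}Z_{si}.$$

Here $Y_s'$ has the initial law of $Y_s$, and $\omega_s\sim\operatorname{Dirichlet}(n_s,1,\dots,1)$. These variables are all independent. Centering the last sum gives

$$Y_s=\omega_{s0}Y_s'+X_s(\tau_k^-)+R_s,\qquad R_s=w_s\sum_{i\le M_s}\Big(\omega_{si}-\frac1{n_s+M_s}\Big)Z_{si}.\tag{20}$$

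Extend $q$ to these auxiliary variables using the same density $dq/d\nu^-$. Its divergence remains $D$. Define

$$x_s^{(k)}=\mathbb E_Q\,\mathbb E_q[\omega_{s0}Y_s'].$$

For $\lambda\ge0$, the cumulant function of $\omega_{s0}Y_s'$ under $\nu^-$ is at most $\Lambda_s(\lambda)$. Apply (8) and average under $Q$. For all fixed $\lambda_s\ge0$,

$$\sum_{s\in H_k}\big[\lambda_sx_s^{(k)}-\Lambda_s(\lambda_s)\big]\le\mathbb E_QD.$$

Taking the supremum and using (19) proves the first claim.

*Bounding the error.* Put $b_{si}=w_sZ_{si}/(n_s+M_s)$. In the gamma representation, $R_s$ is the conditional expectation of $\sum_ib_{si}(E_{si}-1)$ given $\omega_s$, where the $E_{si}$ are independent unit exponentials.

Fix $\mathcal S\subseteq H_k$ and write $W=W_{\mathcal S}(\tau_k^-)$. Then $\sum_{s\in\mathcal S}\sum_ib_{si}^2\le W$. If $W=0$, then $R_{\mathcal S}=0$. Otherwise, $-\log(1-t)-t\le t^2$ for $|t|\le1/2$ gives

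$$\log\mathbb E_{\nu^-}e^{R_{\mathcal S}/(2\sqrt W)}\le\tfrac14.$$

By (8), $\mathbb E_qR_{\mathcal S}\le2\sqrt W(D+1)$. Cauchy–Schwarz, (18) and (19) give

$$\mathbb E_Q\mathbb E_qR_{\mathcal S}\lesssim(k+1)\sqrt{\eta_k}\,\bar x.$$

Choose the deterministic set $\mathcal S=\{s\in H_k:\mathbb E_QY_s>x_s^{(k)}\}$. Equation (20) and Lemma 7 prove the second claim. ∎

### C.6 Assembling the plan

For each stratum with $k(s)\ge0$, set

$$x_s=\Big[\mathbb E_QY_s-\sum_{k>k(s)}\big(\mathbb E_QY_s-x_s^{(k)}\big)_+\Big]_+.$$

The omitted strata form $H_0$. Lemma 7 gives $\mathbb E_QY_{H_0}=\mathbb E_QX_{H_0}(\tau)\lesssim\sqrt\eta\,\bar x$. The errors in Lemma 8 sum to $O(\sqrt\eta\,\bar x)$. Choose $\eta$ small enough that $|x|\ge(1-\varepsilon)\bar x$.

For $k>k(s)$, we have $x_s\le(x_s^{(k)})_+$. Lemma 8 at level $k+1$ therefore gives

$$\sum_{0\le k(s)\le k}I_s(x_s)\le k+\log(k+2)+O(1).$$

This inequality and (17) are the hypotheses of Lemma 3. The plan $(1-\varepsilon)x$ satisfies (14), which completes the proof of Theorem 1. ∎

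## Appendix D. Convex rounding and limited rounds

### D.1 Proof of Proposition 2

Given a plan of cost at most $L$, set $f_{sk}=1$ and $\chi_{sk}=x_s$ at $k=\lfloor J_s\rfloor$. Equation (4) gives the mass constraints. The strata with $J_s<k+1$ form a suffix of the plan, so their total rate is below $k+1$. Hence $|x|\le\Psi(L)$.

Conversely, take a nearly optimal point of (7). On its support, fix $x_{sk}=\chi_{sk}/f_{sk}$. Put $\eta_k=\varepsilon/(k+2)^2$.

For each level $k$, vary the coordinates with $0<f_{sk}<\eta_k$ within $[0,\eta_k]$. Maximize $\sum_sf_{sk}x_{sk}$ while preserving $\sum_sf_{sk}m_s$ and $\sum_sf_{sk}I_s(x_{sk})$. An extreme maximizer leaves at most two of these coordinates strictly inside the interval. The support of level $k$ then has total mass at most $(2+1/\eta_k)Le^{-k}$. Each stratum has $\sum_kf_{sk}\le1+\varepsilon$.

Give each stratum in the support its largest level with $f_{sk}>0$. Set $x_s=\sum_kf_{sk}x_{sk}/(1+\varepsilon)$. Convexity gives $I_s(x_s)\le\sum_kf_{sk}I_s(x_{sk})$. Strata of level at most $k$ therefore have total rate at most $k+1$. Apply Lemma 3 and rescale $\varepsilon$. ∎

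### D.2 Proof of Theorem 2(i)

Constants may now depend on $r$. Theorem 1 with a smaller tolerance gives $c_a^*((1+\varepsilon)d)\lesssim\widehat c_a((1+\varepsilon/2)d)$. The first term of (5) is at most one, and B.1 attains it in one round.

For the second term, take a plan of finite cost $\mathcal N$ with $|x|\ge(1+\varepsilon/2)d$. It has $|x|\le2$ and $0\le J_s\le\log\mathcal N$. Split this range into $r$ equal intervals and test the resulting groups as in B.3.

The rate remaining at the start of the group containing $s$ is at most $J_s+(\log\mathcal N)/r$. Equation (13) is thus $\lesssim\mathcal N^{1+1/r}$. The gain per label is

$$\gtrsim|x|\,\mathcal N^{-1-1/r}\gtrsim(|x|/\mathcal N)^{1+1/r}.\qquad∎$$

### D.3 Proof of Theorem 2(ii)

*Construction.* Set $R=18r$ and fix an integer $b\ge(8eR)^R$. Let $\alpha$ be a large even integer and put $M=b^\alpha$.

Stratum $i=1,\dots,R$ has weight $M^{i-R}/8$ and mass $n_i=\alpha M^i$. The leader predicts class $0$ and the rival predicts class $i$. Outcomes $-1$ and $0$ each have parameter $\alpha/2$. Outcome $1$ has the remaining mass. Then

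$$Y_i=\beta(1-g_i),\qquad\beta=\tfrac3{16}M^{-R},\qquad g_i=\tfrac23M^i(2\theta_{i,-1}+\theta_{i,0}),\qquad\mathbb Eg_i=1.$$

Put $d=\beta R(1-2/b)$. Add one disagreement stratum with the remaining weight, which is at least $3/4$. Choose its positive class means so that the leader's gap equals $d$. Give it enough mass that Assumption A holds and its standard deviation is at most $M^{-2R-17}$. It then adds at most this amount to any policy's gain per label. Below, $X$ and $Y$ sum over the first $R$ strata.

The variable $\psi_i=\theta_{i,-1}+\theta_{i,0}$ has law $\operatorname{Beta}(\alpha,n_i-\alpha)$, and $\tfrac12M^i\psi_i\le g_i\le2M^i\psi_i$. For integer $n>\alpha$, the beta–binomial identity gives

$$\binom{n-1}\alpha t^\alpha(1-t)^n\le\mathbb P\big(\operatorname{Beta}(\alpha,n-\alpha)\le t\big)\le(ent/\alpha)^\alpha.\tag{21}$$

*A good plan.* The lower bound in (21), with $t=M^{-i}/(2b)$, gives $\mathbb P(g_i\le1/b)\ge(2eb)^{-\alpha}$. For $x_i=\beta(1-1/b)$, Chernoff's inequality then gives $e^{I_i(x_i)}\le(2e)^\alpha M$. In the order $1,\dots,R$,

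$$\mathcal N(x)\le\sum_i2\alpha M^i\big((2e)^\alpha M\big)^{R-i+1}\le2\alpha RM^{R+2}.$$

Choose $\varepsilon>0$ with $(1+\varepsilon)^2(1-2/b)=1-1/b$, so that $|x|=(1+\varepsilon)^2d$. For large $\alpha$, Theorem 1 gives

$$c_a^*\big((1+\varepsilon)d\big)\ge M^{-2R-3}=:\gamma.$$

*Every policy with $r$ rounds.* The event $Y>d$ requires $g_i<2R/b$ for all $i$, and $(Y-d)_+\le M^{-R}$. Likewise, $X>d$ requires the posterior mean of $g_R$ to fall below $1/2$. That mean is at least $n_R/(n_R+\tau)$, so $X>d$ requires $\tau\ge M^R$.

Pad the policy with empty rounds. Let $\mathcal E_k$ be the event that $k$ is the first index for which the label total after round $k$ is at least $M^{18k}$. These events cover $\{X>d\}$. Each is determined before the labels of round $k$ arrive, and $\mathbb P(\mathcal E_k)\le M^{-18k}\mathbb E\tau$.

On $\mathcal E_k$, fewer than $M^{18(k-1)}$ labels precede round $k$. For $i>18(k-1)$, the posterior of $\psi_i$ at that time stochastically dominates $\operatorname{Beta}(\alpha,2n_i-\alpha)$. By (21), the conditional probability of $g_i<2R/b$ is at most $(8eR)^\alpha/M$. Independence and the choice of $b$ give

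$$\mathbb P(Y>d\mid\mathcal E_k)\le M^{1-R+18(k-1)}.$$

Consequently,

$$\mathbb E(X-d)_+=\mathbb E\big[(Y-d)\mathbf 1\{X>d\}\big]\le M^{-R}\sum_{k=1}^r\mathbb P(\mathcal E_k,\,Y>d)\le rM^{-2R-17}\,\mathbb E\tau.$$

Including the extra stratum gives $c_{a,r}^*(d)\le(r+1)M^{-2R-17}$. For large $\alpha$, this is at most $M^{-2R-16}\le\gamma^{1+1/(3r)}$. ∎

## Appendix E. Related work

### E.1 The value of information and stopping

The model, the bound (2) and the score $B_s$ come from Zhang et al. (2026). The ratio (1) has the form of a Gittins index (Gittins, 1979), with an additional choice of information source. Hay et al. (2012) use perfect information to bound the expected number of observations in Bayesian selection. Frazier and Powell (2010) address the nonconcave value of information by maximizing the average value of a fixed future sample. Theorem 2 limits that approach when many strata inform one comparison.

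Chernoff (1961) formulated the stopping boundary for one normal mean. Chick and Frazier (2012) and Chick et al. (2022) build selection procedures from related diffusion problems, and Chick et al. (2026) discuss their economics. Liang et al. (2022) find optimal attention to several Gaussian sources under conditions on the prior. Gaussian posterior variances do not depend on the observed values. Dirichlet variances do, which is the obstacle addressed in Appendix C. We know of no earlier characterization of the stopping threshold that is uniform over many heterogeneous Dirichlet sources.

### E.2 Sequential testing

Equation (4) adapts the classical cost of testing a series system (Ünlüyurt, 2004). Deshpande et al. (2016) and Ghuge et al. (2022) give constant-factor strategies for evaluating threshold functions of independent bits, the latter with a fixed order. Their tests reveal values exactly, and their objective is the cost of complete evaluation. Here labels are noisy, and the ratio may depend on a very rare success. The geometric growth argument in D.3 follows the pattern of lower bounds for batched bandits (Perchet et al., 2016).

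### E.3 Sources of the techniques

Conditioning on an event and bounding coordinate shifts by entropy appears in the proof of Chang's inequality by Impagliazzo et al. (2014). Lemma 1(c) uses the self-normalized supermartingale of Bercu and Touati (2008). The weights in (20) are those of the Bayesian bootstrap (Rubin, 1981). Riou and Honda (2020) give divergence-based tail bounds for one Dirichlet average. Brazitikos and Chasapis (2024) compare tails with Cramér rates under log-concavity. Lemma 5 combines classical exponential tilting with a direct density estimate to cover sums of Dirichlet averages with small parameters.
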